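# Diverse coefficient curves lower the sample size for polynomial-time robust variable selection in function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Adversarial contamination; computational lower bound; exponential squared loss; functional data analysis; variable selection.

*MSC 2020:* Primary 62R10; secondary 62F35, 62J07, 68Q17.

**Abstract:** When the response is scalar and a fixed fraction of subjects have corrupted predictors, known polynomial-time methods need of order $d^2$ subjects to handle $d$ relevant predictors. In this article, we show that a functional response can remove this cost. The governing quantity is $\Psi=\max_T|T|^2/\mathrm{rk}(T)$. Here $T$ ranges over sets of relevant predictors, and $\mathrm{rk}(T)$ is the number of principal components, at least one, needed to describe their coefficient curves up to the noise level. We assume $p$ well-conditioned sub-Gaussian predictors, errors of conditional variance at most $\sigma^2$, a small fraction $\eta$ of arbitrarily replaced subjects, and known bounds on these quantities and on $d$. If every nonzero curve has norm at least a multiple of $\sigma\sqrt\eta$, a polynomial-time procedure selects the true model and attains the optimal error $O(\sigma\sqrt\eta)$ once $n\gtrsim(d/\eta+\eta^2\Psi)\log(np)$. For $p\ge d^5$, the term $\eta^2\Psi$ is necessary in the worst case, up to logarithmic factors, for statistical query algorithms and for tests of low coordinate degree. For a class of curves with smoothness index $r>1/2$, both bounds give the sample size $d^{2-1/(2r)}$, up to logarithmic factors.

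## 1. INTRODUCTION

Imaging and genetic studies often record a curve for each subject, together with many scalar predictors of which few matter. The standard description of such data is the function-on-scalar model

$$Y(t)=\sum_{j=1}^pX_j\beta_j(t)+\epsilon(t),\qquad t\in[0,1],\tag{1}$$

in which at most $d$ of the coefficient curves $\beta_j$ are nonzero. Penalized least squares methods for finding them were developed by Wang, Chen & Li (2007), Chen, Goldsmith & Ogden (2016) and Barber, Reimherr & Schill (2017).

Cai, Xue & Cao (2022) replaced least squares by the exponential squared loss (ESL) of Wang et al. (2013). Their simulations include outliers in the curves and in the predictors. Their theory concerns a local minimizer, a fixed $p$ and a sample drawn from the model. They left open the high-dimensional case, and the problem of securing robustness and efficiency together.

With outlying predictors, the high-dimensional case meets a computational obstacle. Consider a scalar response and a fraction $\eta$ of corrupted subjects. The method of Chen, Caramanis & Mannor (2013) tolerates $\eta$ of order at most $d^{-1/2}$. The methods of Balakrishnan et al. (2017), Liu et al. (2020) and Sasai & Fujisawa (2022) tolerate a constant $\eta$, but need $n\gtrsim d^2$. For sub-exponential designs with unknown covariance, Liu & Novikov (2024) obtain error $O(\sigma\sqrt\eta)$, where $\sigma$ is the noise scale, from $d^2+d/\eta$ subjects up to logarithmic factors. Brennan & Bresler (2020) and Liu & Novikov (2024) give evidence that efficient estimation cannot avoid the factor $d^2$. Since Equation (1) contains the scalar model, one might expect the same barrier for curves.

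In this article, we show that the barrier depends on how similar the coefficient curves are. Our upper bound assumes well-conditioned sub-Gaussian predictors, errors of finite variance, a small $\eta$, and known bounds on the model parameters. Exact selection also requires the nonzero curves to exceed a threshold of the optimal order $\sigma\sqrt\eta$. If the curves spread evenly over $k$ directions above the noise level, a polynomial-time procedure succeeds with

$$n\asymp d/\eta+\eta^2d^2/k$$

subjects, up to a logarithmic factor. It does not need to know $k$ or the directions. For fixed $\eta$ and nearly orthogonal curves, the sample size is nearly linear in $d$. When there are no outliers, the procedure returns the oracle least squares estimator with probability tending to one. We know of no earlier polynomial-time guarantee for this problem with fixed $\eta$ and $n=o(d^2)$.

We also prove a matching lower bound on the term $\eta^2d^2/k$, for $p\ge d^5$ and within two standard restricted models of computation. It holds for almost noiseless data in which only the predictors are corrupted. The gain therefore comes from the diversity of the curves, and cannot be attributed to the signal condition.

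For uncontaminated data, it is known that a coefficient matrix of high rank eases support recovery (Obozinski, Wainwright & Jordan, 2011; Davies & Eldar, 2012; Lee, Bresler & Junge, 2012). For random designs, the saving there is a logarithmic factor. Under contamination, it can be a full power of $d$.

Section 2 introduces the estimation criteria, and Section 3 states the upper and lower bounds. Section 4 specifies the algorithm and its tuning. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. ESTIMATION METHOD

Let $(X_i^\circ,Y_i^\circ)$, $i=1,\dots,n$, be independent draws from Equation (1), with curves recorded at common points $t_1,\dots,t_m$. We identify a curve $f$ with $m^{-1/2}(f(t_1),\dots,f(t_m))^\top$, so that the Euclidean norm is the discrete $L_2$ norm. Then

$$Y_i^\circ=B^{*\top}X_i^\circ+\epsilon_i,$$

where the $p\times m$ matrix $B^*$ has rows $\beta_j$. Put $S=\{j:\beta_j\ne0\}$. We observe pairs $(X_i,Y_i)$, some of which differ from the original ones.

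For a matrix $M$, we write $\|M\|$, $\|M\|_{\rm op}$ and $|M|_1$ for the Frobenius, operator and entrywise $\ell_1$ norms. Its $j$th row is $M_j$, and $M_J$ is obtained by setting the rows outside $J$ to zero. Let $\tau=\{\log(np)/n\}^{1/2}$.

Each subject carries a weight $u_i\in[0,1]$, which is lowered when there is evidence of contamination. For a candidate $B$, let $R_i=Y_i-B^\top X_i$. Our first criterion is a trimmed and regularized determinant,

$$\Phi(B,H)=\log\det(I+\Gamma/\lambda),\qquad\Gamma=\frac1n\sum_{i\in H}u_iR_iR_i^\top,\tag{2}$$

where $H$ is a set of subjects of fixed size. Related criteria were used by Agulló, Croux & Van Aelst (2008) and Boudt et al. (2020).

The reason for using a determinant is that its gradient standardizes the residual curves. If $k$ directions remain unexplained, each then contributes equally to a signal of order $k$. We will see that the outliers can offset only about $\{\eta k(k+\tau d\sqrt k)\}^{1/2}$ of this signal. For small $\eta$, that is a small part of $k$ when $n\gg\eta^2d^2\log(np)/k$.

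The first criterion brings the error down to $O(\sigma)$. We then apply ESL to the norm of the whole residual curve:

$$\mathcal L(B)=\frac hn\sum_{i=1}^nu_i\phi_h(\|R_i\|),\qquad\phi_h(x)=1-\exp(-x^2/h).\tag{3}$$

Neither criterion is convex, and neither is minimized globally. The estimators $\hat S$ and $\hat B$ are the output of the descent algorithm in Section 4.1.

## 3. THEORETICAL PROPERTIES

For $T\subseteq S$ and $\theta>0$, define

$$\mathrm{rk}_\theta(T)=\min\Big\{\dim\mathcal V:\sum_{j\in T}\mathrm{dist}^2(\beta_j,\mathcal V)\le\theta^2\Big\},\qquad\Psi_\theta=\max_{T\subseteq S}\frac{|T|^2}{\max\{1,\mathrm{rk}_\theta(T)\}},$$

where $\mathcal V$ ranges over linear spaces of curves. The quantity $\Psi_\theta$ is nondecreasing in $\theta$ and is at most $|S|^2$. We use the following conditions:

- (C1) The smallest eigenvalue of $\mathbb E(XX^\top)$ is at least 1, and $\mathbb E\exp\{(v^\top X)^2/K^2\}\le2$ for every unit vector $v$.
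- (C2) $\mathbb E(\epsilon\mid X)=0$ and $\mathbb E(\|\epsilon\|^2\mid X)\le\sigma^2$, where $\sigma>0$.
- (C3) $|S|\le d$, where $d\ge1$.
- (C4) $(X_i,Y_i)=(X_i^\circ,Y_i^\circ)$ for all but at most $\eta n$ subjects. The remaining subjects and their values may be chosen after seeing the whole original sample.

The covariance of the predictors is unknown. There is no restriction on $m$ or on the dependence within a curve.

**Theorem 1.** *There are constants $\eta_0,C>0$, depending only on $K$, with the following property. Assume (C1)–(C4), $0<\eta\le\eta_0$ and*

$$n\ge C\big(d/\eta+\eta^2\Psi_{C\sigma}\big)\log(np).\tag{4}$$

*Given $d,\eta,\sigma$ and $K$, the algorithm of Section 4.1 runs, in real arithmetic, in time polynomial in $n,m,p$ and $\log(2+\max_i\|Y_i\|/\sigma)$. Let $d_0$ be the number of $j\in S$ with $\|\beta_j\|<C\sigma\sqrt\eta$.*

*(i) With probability at least $1-(np)^{-1}$,*
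$$\sum_{j=1}^p\|\hat\beta_j-\beta_j\|^2\le C\sigma^2\eta\,(1+d_0).$$

*(ii) If $d_0=0$, then $\hat S=S$ on the same event.*

*(iii) If $d_0=0$ and no subject has been altered, then $\hat B$ equals the least squares estimator on $S$ with probability at least $1-(np)^{-1}-Cd/(\eta n)$.*

**Remark 1.** Write $\theta=C\sigma$. In two cases, Equation (4) requires only $n\gtrsim(d/\eta)\log(np)$.

First, suppose that the nonzero curves are linearly independent, with smallest singular value above $\theta$. Then $\mathrm{rk}_\theta(T)=|T|$ and $\Psi_\theta\le d$.

Second, suppose that $d_0=0$ and that the matrix of cosines between the nonzero curves has largest eigenvalue $\chi=O(1)$. We have $\sum_{j\in T}\mathrm{dist}^2(\beta_j,\mathcal V)\ge\theta^2\eta(|T|-\chi\dim\mathcal V)$. Hence $\chi\,\mathrm{rk}_\theta(T)\ge|T|-1/\eta$, and $\eta^2\Psi_\theta\le4+2\eta^2\chi d$.

**Remark 2.** Under (C1)–(C4), the order $\sigma\sqrt\eta$ is optimal both for the signal threshold and for the error. Take independent random signs as predictors, $\|\beta_1\|^2=\sigma^2\eta/2$, and $\epsilon=(2\iota/\eta-1)X_1\beta_1$, where $\iota$ is an independent Bernoulli$(\eta/2)$ variable. With probability at least $1-e^{-\eta n/6}$, at most $\eta n$ subjects have $\iota=1$. Altering them produces a noiseless sample with $\beta_1=0$.

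The term $d/\eta$ is also needed for this accuracy, since the minimax squared error with known $S$ is of order $\sigma^2d/n$. In contrast, the term $\eta^2\Psi$ can be removed by an exhaustive search over sets of $d$ predictors (Appendix A.2).

We next show that $\eta^2\Psi$ cannot be reduced in two standard models of computation. A statistic has *coordinate degree* at most $D$ if it is a sum of square-integrable functions, each depending on all the responses and on at most $D$ columns of the design matrix (Hopkins, 2018; Kunisky, 2024). This includes every polynomial of degree $D$. A *statistical query algorithm* adaptively chooses functions $\psi(X,Y)$ with values in $[-1,1]$, and receives their expectations up to errors of at most $n^{-1/2}$ (Feldman et al., 2017).

Fix linearly independent curves $g_1,\dots,g_k$. Let $U$ be the $d\times k$ matrix constructed in Appendix A.3, which has orthonormal columns and rows $U_j$ of squared norm $k/d$. The parameter $\omega=(\pi,\zeta)$ consists of a uniformly random injection $\pi:\{1,\dots,d\}\to\{1,\dots,p\}$, with range $S$, and independent uniform signs $\zeta\in\{\pm1\}^k$. Put $\kappa^2=1-d^{-2}$ and $c_{\pi(j)}=\kappa\,\mathrm{diag}(\zeta)U_j$. An unaltered subject has

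$$X\sim N(0,I_p),\qquad y=\sum_{j\in S}c_jX_j+d^{-1}z,\qquad Y=\sum_{a=1}^ky_ag_a,$$

where $z\sim N(0,I_k)$ is independent of $X$. Thus $y\sim N(0,I_k)$ and $\beta_j=\sum_ac_{ja}g_a$. With probability $\delta=\eta/2$, the response is kept and the relevant predictors are replaced by

$$X_j=-\alpha c_j^\top y+(1-\alpha^2\|c_j\|^2)^{1/2}z_j',\qquad\alpha=(1-\delta)/\delta,$$

with new independent standard normal variables $z'_j$. Let $P_\omega$ be the resulting law of one subject. Under the reference law $P_0$, the vectors $X$ and $y$ are independent and standard normal.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $0<\eta\le1/2$, and let $k\le m$, $d$, $D$, $n$ and $p$ be positive integers with*

$$D\ge4\log d,\qquad p\ge d^5,\qquad d\le n\le\frac{c\,\eta^2d^2}{kD^3}.\tag{5}$$

*(i) Every statistic $f$ of coordinate degree at most $D$, with square-integrability taken under $P_0^n$, satisfies*
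$$\big|\mathbb E_\omega\mathbb E_{P_\omega^n}f-\mathbb E_{P_0^n}f\big|^2\le4d^{-3}\,\mathrm{var}_{P_0^n}(f).$$

*(ii) Suppose that a statistical query algorithm makes at most $n_q$ queries and returns at most $d$ predictors. There is a valid way of answering its queries such that it returns any member of $S$ with probability at most $2n_qe^{-D/4}+d^{-3}$.*

*(iii) If the $g_a$ are orthonormal, then (C1)–(C3) hold with $K=2$ and $\sigma^2=k/d^2$, and (C4) holds with probability at least $1-e^{-\eta n/6}$. Moreover, $\|\beta_j\|^2\ge d\sigma^2/2$ for $j\in S$, and $d^2/k\le\Psi_\theta\le2d^2/k$ for all $\theta\le\sigma\sqrt d/2$.*

**Remark 3.** For large $d$, part (iii) places this family in the setting of Theorem 1(ii), with $\Psi\asymp d^2/k$. Taking $D$ of order $\log^2p$ rules out polynomially many queries, and the two bounds on $\eta^2\Psi$ then differ by logarithmic factors.

Part (i) concerns testing, which for small $\eta$ is no harder than selection. On a second sample, the top eigenvalue of the second-moment matrix of the selected predictors is $O_p(1)$ under $P_0$. It is at least of order $1/\eta$ under $P_\omega$ if the selection is correct.

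Finally, consider smooth curves and a fixed noise level. Let $f_1,\dots,f_m$ be an orthonormal basis, such as the Fourier basis. For $r\ge1/2$, suppose that $k_*=\lfloor d^{1/(2r)}\rfloor<m$. Let $\mathcal B_r$ consist of the configurations with $|S|=d$ and

$$\beta_j=\sum_{a=1}^ma^{-r-1/2}z_{ja}f_a,\qquad|z_{ja}|\le2,\quad j\in S,$$

such that $\sum_{a\le k}z_{ja}^2\ge k/3$ for all $j\in S$ and $k\le k_*$, and $\|(z_{ja})_{j\in S,a\le k_*}\|_{\rm op}\le3\sqrt d$. Independent random signs $z_{ja}$ meet these requirements with probability tending to one (Yin, Bai & Krishnaiah, 1988).

**Corollary 1.** *Fix $r\ge1/2$, $K\ge2$, $\sigma>0$ and $0<\eta\le\eta_0$ with $C\sigma\sqrt\eta\le1/2$. There are constants $C',c'>0$, depending only on these quantities, such that the following statements hold.*

*(i) Under (C1)–(C4), the conclusions of Theorem 1 hold with $d_0=0$ throughout $\mathcal B_r$ when $n\ge C'd^{2-1/(2r)}\log(np)$.*

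*(ii) If $r>1/2$, $D\ge4\log d$, $p\ge d^5$ and $d\le n\le c'd^{2-1/(2r)}/D^3$, then conclusions (i) and (ii) of Theorem 2 hold for a subfamily of $\mathcal B_r$ satisfying (C1)–(C3).*

For example, the exponent is $7/4$ when $r=2$, and it is $1$ when $r=1/2$.

## 4. ESTIMATION ALGORITHM AND TUNING PARAMETER SELECTION

### 4.1. Estimation Algorithm

The algorithm uses two operations.

**Checks.** Initially, all $u_i=1$. A check of scores $a_i\ge0$ at level $\ell$ *passes* if $n^{-1}\sum_iu_ia_i\le2\ell$. Otherwise, each $u_i$ is multiplied by $1-a_i/\max\{a_l:u_l>0\}$. This is the filter of algorithmic robust statistics (Diakonikolas & Kane, 2023). It was applied to gradients by Diakonikolas et al. (2019), and to predictors by Pensia, Jog & Loh (2020) and Sasai & Fujisawa (2022).

**Proposals.** Suppose we are given a set $F$ of predictors, a number $s\ge1$, and a matrix $B$ with at most $q=\lceil C_0s\rceil$ nonzero rows outside $F$. Suppose we are also given weights $0\le w_i\le u_i$ and a symmetric positive definite matrix $W$. Put

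$$Z_i=WR_i,\qquad G=\frac1n\sum_iw_iX_iZ_i^\top.$$

Obtain $B^+W$ from $BW+G/(4L)$ by keeping the rows in $F$ and the $q$ other rows of largest norm, or all rows if fewer remain. This is hard thresholding with an enlarged support (Jain, Tewari & Kar, 2014; Liu et al., 2020).

Let $\xi=\|(B^+-B)W\|$, and let $\mathcal N$ be the union of $F$ and the supports of $B$ and $B^+$. The *design check* uses the scores $(v^\top X_i)^2$ at level $L$, for the unit vector $v$ supported on $\mathcal N$ that maximizes their $u$-weighted sum.

These operations define a **trimmed fit** with parameters $(F,s,\nu)$. Set $\lambda=\sigma^2/\nu$, and start from $B=0$ and any $H$ of size $n-\lceil\gamma n\rceil$. At each iteration, form the proposal with $w_i=u_i1\{i\in H\}$ and $W=(\Gamma+\lambda I)^{-1/2}$. Then carry out the first applicable action:

- (a) If changing $H$, at fixed size and fixed $Z_i$, can lower $n^{-1}\sum_{i\in H}u_i\|Z_i\|^2$ by more than $\eta\nu$, take the best such $H$. This is the concentration step of Rousseeuw & Van Driessen (1999).
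- (b) If the design check fails, update $u$.
- (c) If $\xi^2>\eta\nu$, replace $B$ by $B^+$.
- (d) Otherwise, stop.

The full procedure is as follows. The weights $u_i$ are never reset.

*Step 1:* By semidefinite programming, find $Q\succeq0$ with $\mathrm{tr}\,Q+\tau|Q|_1\le1$ that attains at least half the maximum of $\sum_iu_iX_i^\top QX_i$. Check the scores $X_i^\top QX_i$ at level $L$. Repeat until the check passes. This type of relaxation was used by Balakrishnan et al. (2017).

*Step 2:* Start with $F=\emptyset$ and $s=d$. Compute a trimmed fit with $\nu=\max\{(\eta\tau s)^2,\nu_0\}$. If $\nu>\nu_0$, add its support to $F$, halve $s$ and fit again. Otherwise, go to Step 3 with the current $B$, $F$ and $s$.

*Step 3:* Form the proposal with $W=I$ and $w_i=u_i\exp(-\|R_i\|^2/h)$. Run the design check. Also check the scores $\min(\|R_i\|^2,h)(v^\top X_i)^2$ at level $L'\sigma^2$, for each coordinate vector $v$ and for the maximizing unit vector supported on $\mathcal N$. At the first failure, update $u$ and repeat Step 3. If all checks pass and $\xi^2>\eta\sigma^2$, replace $B$ by $B^+$ and repeat Step 3.

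*Step 4:* Set $\hat S=\{j:\|B_j\|>\rho\}$. If the least squares fit on $\hat S$, using all observed subjects, is unique and lies within $2\rho$ of $B_{\hat S}$, return it as $\hat B$. Otherwise, return $B_{\hat S}$.

### 4.2. The Choice of Tuning Parameters

The constants $L$, $C_1$, $L'$ and $C_2$ are those of Lemmas 1, 3 and 4, and depend only on $K$. We set

$$\gamma=\frac1{256L},\quad C_0=2(32L)^2,\quad\nu_0=\frac1{2C_1},\quad h=\frac{\sigma^2}\eta,\quad\rho^2=2C_2\eta\sigma^2.$$

None of these involves $\Psi$ or the shapes of the curves.

## 5. DISCUSSION

Under our conditions, the quadratic cost of robust selection arises when many predictors act on the response through nearly the same few shapes. A scalar response forces this situation, whereas a functional response need not. The same procedure withstands arbitrary outliers and reproduces oracle least squares on clean data.

Several restrictions remain. Theorem 2 is a worst-case statement at each level of $\Psi$, and particular configurations may be easier. It covers two restricted models of computation, and we do not claim that our algorithm belongs to either. Such bounds are evidence of hardness, but do not prove it for all efficient algorithms (Jia & Vijayaraghavan, 2026; Mao, 2026). Our tuning uses bounds on $d$, $\eta$, $\sigma$ and $K$, its constants are conservative, and we report no numerical study. Data-driven tuning and subject-specific observation points deserve further work.

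## APPENDIX: PROOFS

In Appendices A.1 and A.2, $C$ denotes a constant that depends only on $K$ and may change from line to line. We take $\eta_0\le1/2$ small enough for the stated inequalities. The constant in Theorem 1 is chosen last.

### A.1. Preliminary Lemmas

Let $e_i=\epsilon_i1\{\|\epsilon_i\|^2\le\sigma^2/\eta\}$. Let $\mathcal I$ be the set of unaltered subjects with $\|\epsilon_i\|^2\le\sigma^2/\eta$, and let $\mathcal O$ be its complement.

If $\eta_0\le\sqrt{\nu_0}/2$, then $s$ is halved only when $s>2$. Hence $q\le2C_0s$, $|F|\le4C_0d$ and $|\mathcal N\cup S|\le d_*:=\lceil9C_0d\rceil$ throughout. Call a matrix with $p$ rows *sparse* if at most $d_*$ of them are nonzero.

**Lemma 1.** *There is $L=L(K)\ge1$ such that, if $\eta n\ge Cd_*\log(np)$, the following hold with probability at least $1-(np)^{-1}$. First,*

$$|\mathcal O|\le3\eta n,\quad\frac1n\sum_i\|e_i\|^2\le2\sigma^2,\quad\frac1n\sum_iX_i^{\circ\top}QX_i^\circ\le L(\mathrm{tr}\,Q+\tau|Q|_1)\ \text{ for all }Q\succeq0.\tag{A1}$$

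*Second, for every sparse $M$ with $\|M\|=1$, the numbers $b_i=\|M^\top X_i^\circ\|^2$ satisfy*

$$\frac34\le\frac1n\sum_ib_i\le L,\qquad\frac1n\sum_i\min(b_i^2,b_i/\eta)\le L,\qquad\frac1n\sum_i\|e_i\|^2b_i\le L\sigma^2,\tag{A2}$$

*and*

$$\Big|\frac1n\sum_ie_i^\top M^\top X_i^\circ\Big|\le L\sigma\sqrt\eta.\tag{A3}$$

*Proof.* The first two bounds in (A1) follow from Markov's inequality and the multiplicative Chernoff bound. Each fails with probability at most $e^{-\eta n/3}$. The third follows from $\|\mathbb E(XX^\top)\|_{\rm op}\le K^2$ and Bernstein's inequality, which puts every empirical second moment within $C\tau$ of its mean.

For (A2), let $g(b)=b^2$ for $b\le1/\eta$, and $g(b)=2b/\eta-\eta^{-2}$ otherwise. This function is increasing and convex on $[0,\infty)$, and $\min(b^2,b/\eta)\le g(b)\le\min(b^2,2b/\eta)$. Fix $v$ with $\|v\|\le2$, and put $b=(v^\top X)^2$ and $V=b+g(b)+\|e\|^2b/\sigma^2$. Then $\eta V\le4b$ and $\mathbb E(V\mid X)\le2b+b^2$. For a small $c=c(K)$,

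$$\mathbb Ee^{c\eta V}\le1+c\eta\,\mathbb E\{(2b+b^2)e^{4cb}\}\le e^{C\eta}.$$

For large $L$, the sample mean of $V$ therefore exceeds $L$ with probability at most $e^{-\eta n}$.

On each support of size at most $d_*$, the unit ball lies in the convex hull of at most $5^{d_*}$ vectors of norm 2. Since $V$ is convex in $v$, a union bound over $(5p)^{d_*}$ vectors proves the upper bounds for all sparse unit vectors.

On a fixed support, the empirical second-moment matrix is within $1/4$ of its mean in operator norm, except with probability $2e^{-cn}$, when $n\ge Cd_*$ (Vershynin, 2012, Remark 5.40). A union bound gives the lower bound. For a matrix $M$, each $b_i$ is the same convex combination of the values $(v^\top X_i^\circ)^2$ over its left singular vectors $v$. Convexity then gives (A2).

For (A3), we have $\mathbb E\|X_je\|^l\le l!\,C^l\sigma^2(\sigma/\sqrt\eta)^{l-2}$ for integers $l\ge2$. Centred independent vectors with $l$th moments at most $l!\,v^2b^{l-2}/2$ have a mean of norm above $t$ with probability at most $2\exp\{-nt^2/(2v^2+2bt)\}$ (Pinelis & Sakhanenko, 1986). Thus each row of $n^{-1}\sum_iX_i^\circ e_i^\top$ is within $C\sigma(\tau+\tau^2/\sqrt\eta)\le C\sigma\tau$ of its mean. These deviations contribute at most $C\sigma\tau\sqrt{d_*}\le C\sigma\sqrt\eta$ to (A3). Finally, $\|\mathbb E(e\mid X)\|\le\sigma\sqrt\eta$ by (C2), so $|\mathbb E(e^\top M^\top X)|\le K\sigma\sqrt\eta$. ∎

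We work on this event from now on. Call a check *valid* if $n^{-1}\sum_{\mathcal I}a_i\le\ell$. A failed valid check removes more weight from $\mathcal O$ than from $\mathcal I$. As long as all checks have been valid,

$$\sum_{i\in\mathcal I}(1-u_i)\le|\mathcal O|\le3\eta n.\tag{A4}$$

The checks in Step 1 and all design checks are valid, by (A1) and (A2). Since weights only decrease, at all times after Step 1 we have

$$\frac1n\sum_iu_iX_i^\top QX_i\le4L(\mathrm{tr}\,Q+\tau|Q|_1)\quad\text{for all }Q\succeq0.\tag{A5}$$

Given weights $w_i$, put $\bar w_i=w_i1\{i\in\mathcal I\}$, and call $x=n^{-1}\sum_i(1-\bar w_i)$ their *deficit*. Splitting at $b_i=1/\eta$ and using (A2) gives $n^{-1}\sum_i(1-\bar w_i)b_i\le\sqrt{Lx}+L\eta$. If $x\le1/(64L)$ and $\eta\le1/(8L)$, it follows that

$$\frac1n\sum_{i\in\mathcal I}w_i\|M^\top X_i\|^2\ge\frac12\|M\|^2\quad\text{for all sparse }M.\tag{A6}$$

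**Lemma 2.** *Consider a proposal, and let $M=(B^*-B)W$ have row support $J$.*

*(i) If the design check passes, replacing $B$ by $B^+$ lowers $n^{-1}\sum_iw_i\|WR_i\|^2$, at fixed $w$ and $W$, by at least $2L\xi^2$.*

*(ii) If $|S\setminus F|\le s$, then $\|G_J\|\le16L\xi+\|M\|/8$.*

*Proof.* Write $\Theta=BW$, $\Theta^+=B^+W$, $\Delta=\Theta^+-\Theta$ and $G'=G/(4L)$. Among matrices with at most $q$ nonzero rows outside $F$, the matrix $\Theta^+$ is nearest to $\Theta+G'$. Comparing it with $\Theta$ gives $2\langle G,\Delta\rangle\ge4L\xi^2$. The change in the weighted sum is

$$-2\langle G,\Delta\rangle+\frac1n\sum_iw_i\|\Delta^\top X_i\|^2\le-4L\xi^2+2L\xi^2,$$

which proves (i).

Part (ii) is immediate if all rows are kept. Otherwise, let $A$ be a set of $q$ indices outside $F$ such that $F\cup A$ contains the support of $B$. Let $A^+$ be the $q$ indices kept outside $F$. We bound $G'$ on three sets of rows.

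On $F\cup A^+$, we have $G'=\Delta$, which has norm at most $\xi$.

The sets $A\setminus A^+$ and $A^+\setminus A$ have equal size, so

$$\|(\Theta+G')_{A\setminus A^+}\|\le\|(\Theta+G')_{A^+\setminus A}\|=\|\Delta_{A^+\setminus A}\|\le\xi.$$

Since $\|\Theta_{A\setminus A^+}\|\le\xi$, this gives $\|G'_{A\setminus A^+}\|\le2\xi$.

At most $s$ rows of $J$ remain. Each satisfies $\|G_j'\|\le\|\Theta_l^+\|$ for all $l\in A^+$. At least $q/2$ indices $l\in A^+$ lie outside $S$, and for them $\Theta_l^+=\Delta_l-M_l$. The remaining rows therefore have total norm at most $(2s/q)^{1/2}(\xi+\|M\|)\le(\xi+\|M\|)/(32L)$. Adding the three bounds proves (ii). ∎

The next lemma is the main step. It shows that the outliers can conceal the error of a trimmed fit only within a space of low dimension.

**Lemma 3.** *There is $C_1=C_1(K)$ with the following property. Suppose that $|S\setminus F|\le s$ and $\nu\ge(\eta\tau s)^2$. When the trimmed fit stops, there is a linear space $\mathcal V$ with*

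$$\dim\mathcal V\le C_1\nu,\qquad\sum_{j=1}^p\mathrm{dist}^2(\beta_j-B_j,\mathcal V)\le C_1\sigma^2.$$

*Proof.* By (A4), the deficit is at most $6\eta+2\gamma\le1/(64L)$, so (A6) applies. Let $M=(B^*-B)W$. For $i\in\mathcal I$, we have $Z_i=M^\top X_i+We_i$. The definition of $W$ and Lemma 1 give

$$\frac1n\sum_iw_iZ_iZ_i^\top\preceq I,\qquad\frac1n\sum_i\|We_i\|^2\le2\nu,\qquad\frac1n\sum_{\mathcal I}\|Z_i\|^2\le2L\|M\|^2+4\nu.\tag{A7}$$

*Large singular values.* Let $P$ project onto the eigenvectors of $M^\top M$ with eigenvalue at most 8, and let $P'=I-P$. By (A6) and (A7),

$$\tfrac12\|MP'\|^2\le\frac1n\sum_{\mathcal I}w_i\|P'(Z_i-We_i)\|^2\le2\,\mathrm{tr}\,P'+4\nu\le\tfrac14\|MP'\|^2+4\nu.$$

With $\tilde M=MP$ and $x=\|\tilde M\|$, we obtain

$$\|M\|^2\le x^2+16\nu,\qquad\|\tilde M\|_{\rm op}\le3.\tag{A8}$$

*Residuals of the outliers.* The set $\mathcal I\setminus H$ has at least $\gamma n/2\ge3\eta n$ members. Exchange $H\cap\mathcal O$ for equally many members of $\mathcal I\setminus H$ with the smallest $\|Z_i\|$. Since action (a) does not apply,

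$$\frac1n\sum_{\mathcal O}w_i\|Z_i\|^2\le\eta\nu+\frac{6\eta}{\gamma n}\sum_{\mathcal I}\|Z_i\|^2\le C\eta(x^2+\nu).\tag{A9}$$

*Predictors of the outliers.* Let $T=S\setminus\mathcal N$, so that $|T|\le s$ and $\tilde M=\tilde M_{\mathcal N}+\tilde M_T$. By (A8),

$$|\tilde M_T\tilde M_T^\top|_1\le s\|\tilde M_T\tilde M_T^\top\|\le3sx.$$

Apply the design check to $\tilde M_{\mathcal N}$, and (A5) to $\tilde M_T\tilde M_T^\top$. This gives

$$\frac1n\sum_iu_i\|\tilde M^\top X_i\|^2\le C(x^2+\tau sx).\tag{A10}$$

*The gradient.* We have $\langle\tilde M,G\rangle=n^{-1}\sum_iw_i\langle\tilde M^\top X_i,Z_i\rangle$. For $i\in\mathcal I$, the inner product equals $\|\tilde M^\top X_i\|^2+\langle\tilde M^\top X_i,We_i\rangle$. Using (A6), (A7), (A9), (A10) and the Cauchy–Schwarz inequality,

$$\langle\tilde M,G\rangle\ge\tfrac12x^2-C\sqrt\nu\,x-C\{\eta(x^2+\nu)(x^2+\tau sx)\}^{1/2}.$$

On the other hand, Lemma 2(ii), the bound $\xi^2\le\eta\nu$ and (A8) give $\langle\tilde M,G\rangle\le x^2/8+C\sqrt\nu\,x$. If $x^2\ge\nu$, then $\eta\tau s\le\sqrt\nu$ yields

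$$\tfrac38x^2\le C\big(\sqrt\nu\,x+\sqrt\eta\,x^2+\nu^{1/4}x^{3/2}\big).$$

For small $\eta_0$, this forces $x^2\le C\nu$. In all cases, therefore, $\|M\|^2\le C\nu$.

*The space.* By (A7) and (A9), $\mathrm{tr}\{\Gamma(\Gamma+\lambda I)^{-1}\}=n^{-1}\sum_iw_i\|Z_i\|^2\le C\nu$. Let $\mathcal V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $\lambda$. Each contributes at least $1/2$ to the trace, so $\dim\mathcal V\le C\nu$. If $\Pi$ projects onto $\mathcal V^\perp$, then

$$\|(B^*-B)\Pi\|^2=\|MW^{-1}\Pi\|^2\le2\lambda\|M\|^2\le C\sigma^2.\qquad∎$$

**Lemma 4.** *There are constants $L'$ and $C_2$, depending only on $K$, with the following property. Suppose that Step 3 starts with $|S\setminus F|\le s$ and $\|B-B^*\|^2\le C_1\sigma^2$. Then it ends with*

$$\|B-B^*\|^2\le C_2\eta\sigma^2(1+|T|),\qquad T=S\setminus\mathcal N.$$

*Proof.* Let $M=B^*-B$. Initially, $\mathcal L\le3\eta h+n^{-1}\sum_{\mathcal I}\|R_i\|^2\le C\sigma^2$. The criterion is concave in the squared residual norms, with partial derivatives $w_i/n$. By Lemma 2(i), each accepted proposal lowers it by at least $\eta\sigma^2$. Failed checks do not raise it. Hence $\mathcal L\le C\sigma^2$ throughout.

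We show by induction that the new checks are valid. If all earlier checks were valid, the deficit is at most $6\eta+\mathcal L/h\le C\eta$. Since $te^{-t}\le1-e^{-t}$, (A6) gives

$$\tfrac12\|M\|^2\le\frac2n\sum_{\mathcal I}w_i\|R_i\|^2+4\sigma^2\le2\mathcal L+4\sigma^2\le C\sigma^2.$$

For $i\in\mathcal I$, put $b_i=\|M^\top X_i\|^2/\|M\|^2$, or zero if $M=0$, and put $b_i'=(v^\top X_i)^2$. Then

$$\min(\|R_i\|^2,h)\,b_i'\le2\|e_i\|^2b_i'+C\sigma^2\min(b_i,1/\eta)\,b_i'.$$

Also, $\min(b,1/\eta)b'\le\min(b^2,b/\eta)+\min(b'^2,b'/\eta)$. By (A2), the checks are valid for a suitable $L'=L'(K)$.

Now consider the final iteration. By (A3), the last bound in (A2) and the bound on the deficit,

$$\Big|\frac1n\sum_i\bar w_ie_i^\top M^\top X_i^\circ\Big|\le L\sigma\sqrt\eta\,\|M\|+(C\eta)^{1/2}(L\sigma^2)^{1/2}\|M\|.$$

For the outliers, use $w_i^2\|R_i\|^2\le u_i\min(\|R_i\|^2,h)$. Apply the Cauchy–Schwarz inequality and the passed checks to $M_{\mathcal N}$, and separately to each row in $T$. We obtain

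$$\frac1n\sum_{\mathcal O}w_i\|R_i\|\,\|M^\top X_i\|\le(6\eta L')^{1/2}\sigma\Big(\|M_{\mathcal N}\|+\sum_{j\in T}\|M_j\|\Big).$$

Together with (A6) and Lemma 2(ii), these bounds give

$$\tfrac12\|M\|^2-C\sigma\sqrt\eta\,(1+|T|^{1/2})\|M\|\le\langle M,G\rangle\le16L\sigma\sqrt\eta\,\|M\|+\tfrac18\|M\|^2.$$

The claim follows. ∎

### A.2. Proof of Theorem 1

*Running time.* Each failed check sets a new weight to zero, so there are at most $n$ failures. Concavity of $\log\det$ shows that changing $\Gamma$ to $\Gamma'$ changes $\Phi$ by at most $\mathrm{tr}\{W^2(\Gamma'-\Gamma)\}$. Actions (a) and (c) therefore lower $\Phi$ by at least $\eta\nu$, and action (b) does not raise it.

We have $\Phi\ge0$, and initially $\Phi\le m\log(1+\nu\max_i\|Y_i\|^2/\sigma^2)$. There are at most $1+\log_2d$ trimmed fits, each with $\nu\ge\nu_0$. Step 3 accepts at most $\eta^{-2}$ proposals, because $0\le\mathcal L\le h$. Since $d/\eta\le n$, the running time is polynomial.

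*Step 2.* We claim that $|S\setminus F|\le s$ at the start of every trimmed fit. This holds initially. Suppose that it holds for a fit with $\nu=(\eta\tau s)^2>\nu_0$, and let $T$ be the part of $S$ outside the enlarged set $F$. The fitted rows vanish on $T$. For $\theta^2\ge C_1\sigma^2$, Lemma 3 gives $\mathrm{rk}_\theta(T)\le C_1\nu$. By Equation (4),

$$|T|^2\le\Psi_\theta\max(1,C_1\nu)\le2C_1\Psi_\theta\,\eta^2\tau^2s^2\le s^2/4.$$

This proves the claim. In the last fit, $\dim\mathcal V\le C_1\nu_0<1$, so $\|B-B^*\|^2\le C_1\sigma^2$. Lemma 4 therefore applies.

*Parts (i) and (ii).* Take the constant in the theorem so large that $C\sigma\sqrt\eta>2\rho$. Let $M=B^*-B$ and $T=S\setminus\mathcal N$ at the end of Step 3. Since $M_j=\beta_j$ on $T$, we have $|T|\le d_0+\|M\|^2/(4\rho^2)$. Lemma 4 then gives $\|M\|^2\le\rho^2(1+d_0)$.

A row removed in Step 4 has either $\|\beta_j\|\le2\rho$ or $\|\beta_j\|\le2\|M_j\|$. Hence $\|B_{\hat S}-B^*\|^2\le4\|M\|^2+4\rho^2d_0$. Since $\|\hat B-B_{\hat S}\|\le2\rho$, part (i) follows. If $d_0=0$, then $\|M\|\le\rho$, so $\hat S=S$ and $\|B_S-B^*\|\le\rho$.

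*Part (iii).* By (A2), the least squares fit on $S$ is unique, with error at most $\frac43\|(n^{-1}\sum_iX_i\epsilon_i^\top)_S\|$. The square of this bound has mean at most $Cd\sigma^2/n$. The bound thus exceeds $\rho$ with probability at most $Cd/(\eta n)$. Otherwise, Step 4 returns the least squares fit. ∎

For the last assertion of Remark 2, replace Step 1 by checks of $(v^\top X_i)^2$ at level $L$, over all unit vectors with at most $d$ nonzero entries. The term $\tau sx$ then disappears from (A10). A single trimmed fit with $\nu=\nu_0$ suffices, and $\Psi$ is not used.

### A.3. Proof of Theorem 2

In this section, $C$ is an absolute constant. The idea of choosing outliers that cancel low moments comes from Diakonikolas, Kane & Stewart (2017) and Brennan & Bresler (2020). Equation (5) implies

$$\alpha^2kD^3/d\le4c,\qquad k\le cd,\qquad n\le cd^2.\tag{A11}$$

In particular, $d$ is large and $P_\omega$ is well defined.

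*The matrix $U$.* Choose $\lfloor k/2\rfloor$ distinct frequencies $a$ from $\{1,\dots,\lceil d/2\rceil-1\}$. For each, take two consecutive columns with entries $(2/d)^{1/2}\cos(2\pi aj/d)$ and $(2/d)^{1/2}\sin(2\pi aj/d)$. If $k$ is odd, place a constant column $d^{-1/2}$ first. The columns are orthonormal, $\|U_j\|^2=k/d$ and $U_{ja}^2\le2/d$.

For $j\ne l$, the sum of $\cos\{2\pi a(j-l)/d\}$ over all admissible frequencies has modulus at most 1. Choose the frequencies at random. Hoeffding's inequality for sampling without replacement, with a union bound, shows that some choice satisfies $(U_j^\top U_l)^2\le Ck\log(d)/d^2$ for all $j\ne l$. Fix such a choice.

Let $\omega'$ be an independent copy of $\omega$, and use primes for its quantities. Let $\mu$ be the largest of the numbers $|U_j^\top U_l|$ with $j\ne l$, and $|\sum_a\zeta_a\zeta_a'U_{ja}U_{la}|$ with arbitrary $j,l$. Then $\mu\le k/d$, and $\mu$ is independent of the injections. Since $\sum_aU_{ja}^2U_{la}^2\le2k/d^2$, Hoeffding's inequality gives

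$$\Pr\{\mu^2>C(k/d^2)(\log d+t)\}\le e^{-t},\qquad t\ge0.\tag{A12}$$

Let $\Lambda_T$ be the likelihood ratio of $P_\omega$ to $P_0$ for the variables $\{(X_j)_{j\in T},y\}$. Inner products and norms of functions are taken under $P_0$.

**Lemma 5.** *If $T\subseteq S\cap S'$ and $|T|\le D$, then $\mathbb E_{P_0}\Lambda_T^4\le C$ and*

$$|\langle\Lambda_T,\Lambda_T'\rangle-1|\le CD^2\mu^2/\eta^2.$$

*Proof.* Let $\iota\in\{0,1\}$ indicate an outlier, and put $\alpha_0=1$ and $\alpha_1=-\alpha$. Given $\iota$, the variables are $N(0,I+V)$, where

$$V=\begin{pmatrix}\Omega&A\\A^\top&0\end{pmatrix}.$$

Here $A$ has rows $\alpha_\iota c_j^\top$, $j\in T$. The block $\Omega$ is zero if $\iota=0$, and is the off-diagonal part of $AA^\top$ if $\iota=1$. By (A11), $\|V\|\le1/10$.

Gaussian integration shows that the likelihood ratio of this component has fourth moment $\det(I+V)^{-3/2}\det(I-3V)^{-1/2}\le C$. The first claim follows by convexity. It also shows that two such ratios have inner product $\det(I-VV')^{-1/2}$.

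Put $J=AA'^\top$. Moving the left factor $\mathrm{diag}(I,A^\top)$ of $VV'$ to the right gives $\det(I-VV')=\det(I-\Xi)$, where

$$\Xi=\begin{pmatrix}\Omega\Omega'+J&\Omega J^\top\\\Omega'&J^\top\end{pmatrix}.$$

Let $x=|\alpha_\iota\alpha_{\iota'}|D\mu\le4c$. Then $\|J\|\le x$ and $|\mathrm{tr}\,J|\le x$. If $\iota\iota'=0$, then $\Xi$ is block triangular and $\det(I-\Xi)=\det(I-J)^2$. If $\iota=\iota'=1$, then $\|\Omega\|,\|\Omega'\|\le x$, so $\|\Xi\|\le Cx$ and $\mathrm{tr}\,\Xi=2\,\mathrm{tr}\,J+O(x^2)$. In both cases, expanding the logarithm gives

$$\det(I-VV')^{-1/2}=1+\alpha_\iota\alpha_{\iota'}\sum_{j\in T}c_j^\top c_j'+O(\alpha_\iota^2\alpha_{\iota'}^2D^2\mu^2).$$

Average over independent $\iota$ and $\iota'$, using $\mathbb E\alpha_\iota=0$ and $\mathbb E\alpha_\iota^2\le2/\eta$. ∎

*Part (i).* Under $P_0^n$, the design columns and the responses are independent. The Hoeffding decomposition, conditional on the responses, writes $f=\sum_{|T|\le D}f_T$. The terms are orthogonal. Each $f_T$ depends on the responses and the columns in $T$, and has mean zero in each of those columns.

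The term $f_\emptyset$ has the same mean under $P_\omega^n$ and $P_0^n$. If $T\not\subseteq S$, then $f_T$ has mean zero under $P_\omega^n$, because columns outside $S$ remain independent standard normal. For $T\ne\emptyset$, the Cauchy–Schwarz inequality and Lemma 5 give

$$\begin{aligned}|\mathbb E_\omega\mathbb E_{P_\omega^n}f_T|^2&\le\|f_T\|^2\,\mathbb E\big[1\{T\subseteq S\cap S'\}\langle\Lambda_T,\Lambda_T'\rangle^n\big]\\&\le\|f_T\|^2(d/p)^{2|T|}\,\mathbb E\exp(CnD^2\mu^2/\eta^2).\end{aligned}$$

By (A12) and Equation (5), the last expectation is at most 2 for small $c$. Summing over $T$, and applying the Cauchy–Schwarz inequality again, bounds the squared difference of means by

$$2\,\mathrm{var}_{P_0^n}(f)\sum_{l\ge1}\binom pl(d/p)^{2l}\le2(e^{d^2/p}-1)\,\mathrm{var}_{P_0^n}(f)\le4d^{-3}\,\mathrm{var}_{P_0^n}(f).$$

*Part (ii).* Let $\mathcal G=\{y:\max_{j\in S}\alpha^2(c_j^\top y)^2\le\log d\}$. By (A11), its complement has probability at most $d^{-10}$ under both $P_0$ and $P_\omega$.

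We first show that $\|\Lambda_T1_{\mathcal G}\|^2\le d^{2|T|}$ for every $T\subseteq S$. It suffices to treat the two components. For the unaltered component, the squared norm is at most

$$\det(I-AA^\top)^{-1}\le(1-\kappa^2)^{-|T|}=d^{2|T|}.$$

For the outlier component, condition on $y\in\mathcal G$. The predictors are then independent $N(b,v)$ variables, with $b^2\le\log d$ and $1/2\le v\le1$. Each contributes a factor $\{v(2-v)\}^{-1/2}e^{b^2/(2-v)}\le2d\le d^2$.

Put $\Delta_\omega=\Lambda_S1_{\mathcal G}-1$ and $T=S\cap S'$. Integrating out the predictors outside $T$ gives

$$\langle\Delta_\omega,\Delta_{\omega'}\rangle=\langle\Lambda_T1_{\mathcal G},\Lambda_T'1_{\mathcal G'}\rangle-P_0(\mathcal G)-P_0(\mathcal G')+1.$$

If $|T|\le D$, Lemma 5 and Hölder's inequality bound its modulus by $C$, and also by $CD^2\mu^2/\eta^2+Cd^{-5}$. In general, the modulus is at most $2d^{2|T|}$, while $\Pr(|T|\ge l)\le(d^2/p)^l\le d^{-3l}$. Using (A12) with $t=D$, we conclude that for small $c$,

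$$|\langle\Delta_\omega,\Delta_{\omega'}\rangle|\le\frac1{8n}+R(\omega,\omega'),\qquad R\ge0,\quad\mathbb ER\le Ce^{-D}.$$

Fix a query $\psi$, and let $\mathcal E=\{\omega:\langle\Delta_\omega,\psi\rangle>n^{-1/2}/2\}$. If $\Pr(\mathcal E)>0$, then

$$\frac1{4n}\le\|\mathbb E(\Delta_\omega\mid\mathcal E)\|^2\le\frac1{8n}+\frac{Ce^{-D}}{\Pr(\mathcal E)^2}.$$

Hence $\Pr(\mathcal E)^2\le8Cne^{-D}\le d^2e^{-D}\le e^{-D/2}$. The same holds for $-\psi$. Truncation to $\mathcal G$ changes an expectation by at most $d^{-10}\le n^{-1/2}/2$. Thus $\mathbb E_{P_0}\psi$ is a valid answer, except with probability $2e^{-D/4}$ over $\omega$.

Give this answer whenever it is valid. For each value of the algorithm's internal randomness, its run agrees with the run under exact $P_0$ answers, except with probability $2n_qe^{-D/4}$. The output of that run is independent of $S$, and meets $S$ with probability at most $d^2/p\le d^{-3}$.

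*Part (iii).* The conditions and the norms follow from the construction and the Chernoff bound. Since $\sum_j\beta_j\beta_j^\top\preceq\kappa^2I$,

$$\sum_{j\in T}\mathrm{dist}^2(\beta_j,\mathcal V)\ge\kappa^2(|T|k/d-\dim\mathcal V).$$

For $\theta^2\le k/(4d)$, this gives $\mathrm{rk}_\theta(T)\ge|T|k/(2d)$, so $\Psi_\theta\le2d^2/k$. Also, $\mathrm{rk}_\theta(S)\le k$, so $\Psi_\theta\ge d^2/k$. ∎

### A.4. Proof of Corollary 1

Every nonzero curve in $\mathcal B_r$ has norm at least $3^{-1/2}$, so $d_0=0$. Let $\theta=\max(C\sigma,1)$, with $C$ as in Theorem 1. Consider $T\subseteq S$ with $t=|T|\ge6\theta^2$, and put $k=\lfloor\{t/(6\theta^2)\}^{1/(2r)}\rfloor$. Then $1\le k\le k_*$.

Consider the linear map that multiplies $f_a$ by $a^{r+1/2}$ for $a\le k$, and sends the other basis curves to zero. It has norm $k^{r+1/2}$. Applying it to the curves and to $\mathcal V$ gives

$$k^{2r+1}\sum_{j\in T}\mathrm{dist}^2(\beta_j,\mathcal V)\ge tk/3-9d\dim\mathcal V.$$

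Since $k^{2r+1}\theta^2\le tk/6$, we obtain $\mathrm{rk}_\theta(T)\ge tk/(54d)$. Therefore $t^2/\mathrm{rk}_\theta(T)\le54dt/k=O(d^{2-1/(2r)})$. Smaller sets contribute $O(1)$, and (i) follows from Theorem 1.

For (ii), apply Theorem 2 with the odd member $k$ of $\{k_*,k_*+1\}$, and with $g_a=\sqrt d\,a^{-r-1/2}f_a$. The scores $z_{ja}=\sqrt d\,c_{ja}$ are bounded by $\sqrt2$, and their matrix has operator norm at most $\sqrt d$. By the ordering of the columns of $U$, $\sum_{a\le l}z_{ja}^2\ge\kappa^2l/2\ge l/3$ for $l\le k$. The family thus lies in $\mathcal B_r$. Finally, $\mathbb E\|\epsilon\|^2\le2/d\le\sigma^2$, because a small $c'$ forces $d$ to be large. ∎
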